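# Formal Explanations via Projections: A Short Proof of the Local–Global Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Bassan, Huang and Katz (2026) proved that the value functions of *global* sufficient and contrastive reasons are (i) *monotone* under every distribution, and (ii) respectively *supermodular* and *submodular* under independent features, whereas the *local* value functions have none of these properties. Their proof treats Boolean, discrete and continuous inputs by separate computations. We prove the theorem in full generality from one observation: each inequality says that a certain orthogonal projection has a nonnegative quadratic form. The only computation is the multiplication of two binomials. We also give short, self-contained proofs of the resulting complexity separations for decision trees, tree ensembles and neural networks.

## 1 Introduction

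A set of features can explain a classifier in two ways. It is a *sufficient reason* if fixing it tends to preserve the prediction, and a *contrastive reason* if resampling it tends to change the prediction. Finding small reasons for a single input is hard for circuits (Wäldchen et al., 2021) and even for decision trees (Arenas et al., 2022; Kozachinskiy, 2023).

**From local to global reasons.** Bassan, Huang and Katz (2026), henceforth BHK, showed that averaging over the input changes this picture. Their central result, Propositions 2–4 of their paper, is that the global value functions are monotone and super- or submodular. Their four complexity theorems rest on it. The proof consists of six computations, one for each of two properties and three input types, ending with an expansion of four-fold integrals.

**From reasons to influences.** The global value functions have been studied under other names. One minus the sufficient value is the expected Gini impurity, which is known not to increase under splitting (Breiman et al., 1984). Under independence, the contrastive value is, up to scaling, the *variation* or *influence* of a set of coordinates. Fischer et al. (2004) proved its diminishing-returns property for Boolean-valued functions, using conditional-variance identities and convexity. Blais (2009) treated arbitrary finite ranges by encoding labels as vectors, a device we borrow, and Blais et al. (2016) used submodularity algorithmically.

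**From decompositions to one product.** The shortest earlier route that we know uses the Hoeffding, or Efron–Stein, decomposition (Hoeffding, 1948; Efron & Stein, 1981; O'Donnell, 2014, §8.3). It writes influences and Sobol' indices (Sobol', 1993) as sums of nonnegative weights. That route starts from the classical rule $P_AP_B=P_{A\cap B}$ for conditional expectations. It then builds $2^n$ components by inclusion–exclusion, proves them orthogonal, and applies Parseval's identity. We start from the same rule and finish after one multiplication.

### Our Contributions

1. We prove the main theorem of BHK (Theorem 1) for all input domains and any number of classes at once. The proof uses no decomposition, induction, variance formula or convexity inequality.
2. We reprove their separations for subset-minimal reasons (Theorem 2). This includes a short reduction for decision trees, where BHK invoke the main theorem of Arenas et al. (2022).
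3. We obtain their constant-factor approximations by counting (Theorem 3), without the theory of submodular or supermodular cover. The count also gives an exact polynomial-time algorithm.

The main text gives the statements and ideas. The appendix gives complete proofs, none of which uses a result of BHK.

## 2 Preliminaries

**Setting.** A classifier is a measurable map $f:\mathcal X_1\times\dots\times\mathcal X_n\to[c]$, where each $\mathcal X_i$ is discrete or continuous. Inputs follow a distribution $\mathcal D$. For $S\subseteq[n]$, we write $\bar S$ for its complement, $x_S$ for the restriction of $x$ to $S$, and $\mathbf 1_S$ for its indicator vector.

**Models.** The complexity results concern axis-aligned decision trees, voting ensembles of such trees, and ReLU networks with a threshold output.

**Distributions.** An *independent* distribution is a product of its marginals. As an input to an algorithm, it is specified by rational marginal probabilities. An *empirical* distribution draws a uniformly random row of a dataset $\mathbf D$, whose rows may repeat.

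Under an independent distribution, conditioning on $z_S=x_S$ means substituting $x_S$ and drawing the other features from their marginals. This also defines conditioning on a null event, as BHK need when $|\mathbf D|=1$.

## 3 Forms of Reasons and Minimality

The local and global *sufficient* value functions are

$$
v^\ell_{\rm suff}(S)=\Pr_{z\sim\mathcal D}\big(f(z)=f(x)\mid z_S=x_S\big),
\qquad
v^g_{\rm suff}(S)=\mathbb E_{x\sim\mathcal D}\big[v^\ell_{\rm suff}(S)\big].
$$

In both settings, the *contrastive* value is the probability that resampling $S$ changes the prediction:

$$
v_{\rm con}(S)=1-v_{\rm suff}(\bar S). \tag{1}
$$

**Definition 1.** A *$\delta$-reason* for $v$ is a set $S$ with $v(S)\ge\delta$. It is *subset-minimal* if no proper subset is a $\delta$-reason, and *cardinally minimal* if no smaller set is one.

**Definition 2.** A set function $v$ is *monotone* if $v(S)\le v(S')$ whenever $S\subseteq S'$. It is *supermodular* if

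$$
v(S\cup\{i\})-v(S)\le v(S'\cup\{i\})-v(S')\qquad\text{whenever } S\subseteq S',\ i\notin S',
$$

and *submodular* if the reverse inequality always holds.

## 4 Properties of the Global Value Functions

We first state the main theorem.

**Theorem 1** (BHK, Propositions 2–4).

1. *For every classifier and every distribution, $v^g_{\rm suff}$ and $v^g_{\rm con}$ are monotone.*
2. *For every classifier and every independent distribution, $v^g_{\rm suff}$ is supermodular and $v^g_{\rm con}$ is submodular.*
3. *The functions $v^\ell_{\rm suff}$ and $v^\ell_{\rm con}$ can fail all three properties, even under the uniform distribution.*

The idea is to write $v^g_{\rm suff}(S)=\langle F,P_SF\rangle$, where $F$ is the one-hot label and $P_S$ is conditional expectation given $x_S$. This expression is *linear* in $P_S$. Hence a signed sum of values is nonnegative whenever the same signed sum of operators is an orthogonal projection.

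BHK also give an example showing that part 2 can fail for dependent features. Our formula shows that it fails for every dependent distribution.

**Proposition 1.** *If $v^g_{\rm suff}$ is supermodular under $\mathcal D$ for every binary classifier, then $\mathcal D$ is independent.*

## 5 Computational Complexity Results

### 5.1 Subset-Minimal Explanations

With a monotone value function, one pass of deletions reaches a subset-minimal reason. This separates the global problems from the local ones.

**Theorem 2** (containing BHK, Theorems 1–2).

1. *Subset-minimal global sufficient and contrastive $\delta$-reasons can be found in polynomial time whenever $v^g_{\rm suff}$ can be evaluated in polynomial time. This holds for decision trees under independent distributions, and for every polynomial-time model under empirical distributions.*
2. *Finding a subset-minimal local sufficient $\delta$-reason is NP-hard for decision trees under independent distributions.*
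3. *Finding a subset-minimal local sufficient or contrastive $\delta$-reason is NP-hard for decision trees, tree ensembles and neural networks under empirical distributions, even when $x\in\mathbf D$.*

### 5.2 Approximating Cardinally Minimal Explanations

The *greedy algorithm* starts with $S=\emptyset$. While $v(S)<\delta$, it adds a feature $i\notin S$ that maximizes $v(S\cup\{i\})$. We first discard the features that are constant on $\mathbf D$; the preprocessing of BHK discards these too. The key point is that few features remain.

**Theorem 3** (cf. BHK, Theorems 3–4).

1. *Let $f$ be computable in polynomial time, and let $\mathcal D$ be empirical and independent. For either global value function, if a $\delta$-reason exists, the greedy algorithm finds one of size at most $\log_2|\mathbf D|$ times the optimum. The ratio is thus constant for a fixed dataset. Moreover, an exact optimum can be found in polynomial time, even when $\mathbf D$ is part of the input.*
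2. *Suppose $\mathrm P\ne\mathrm{NP}$, and consider neural networks or tree ensembles with $|\mathbf D|=1$. No polynomial-time algorithm approximates cardinally minimal local contrastive reasons within any factor. For every fixed $\varepsilon>0$, none approximates cardinally minimal local sufficient reasons within $n^{1-\varepsilon}$.*

For local sufficient reasons, the ratio $n$ is trivially achievable: return $\emptyset$ if it is a reason, and $[n]$ otherwise. Thus "no bounded approximation" in BHK's Theorem 4 must mean no constant ratio, which part 2 implies.

## 6 Limitations and Future Work

The ingredients of Theorem 1 are classical, and its first two parts also follow from the older work cited in Section 1. What we contribute there is the shorter argument. Theorem 2(2) uses biased marginals, as BHK's statement allows. It does not reprove the uniform-distribution theorem of Arenas et al. (2022).

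BHK also express their approximation constants as $O(\Lambda)$ for contrastive reasons and $O\big(\frac1{1-k^f}+\Lambda\big)$ for sufficient reasons, where

$$
\Lambda=\ln\frac{v([n])}{\min_i v(\{i\})},
\qquad
\frac1{1-k^f}=\max_i\frac{v(\{i\})-v(\emptyset)}{v([n])-v([n]\setminus\{i\})}.
$$

Their theorems fix the dataset. Theorem 3 gives the constant ratio asserted in that setting, as well as their explicit $O(\ln|\mathbf D|)$ bound. We do not claim the two formulas with hidden constants independent of $\mathbf D$, because Appendix E shows that this stronger reading is false.

It would be interesting to determine the best ratio for independent distributions given by their marginals, where our counting argument does not apply.

## 7 Conclusion

The structure of the global value functions comes from two facts about orthogonal projections: a difference of nested projections is a projection, and so is a product of commuting ones. The first gives monotonicity, and the second gives super- and submodularity. The complexity separations then need only a deletion pass, a count, and three elementary reductions.

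# Appendix

Appendix A is the entire proof of the main theorem. Appendices B–D prove the remaining statements, and Appendix E gives the examples mentioned in Section 6.

## A Proof of Theorem 1

The correspondence (1) is an involution that preserves monotonicity and exchanges supermodularity with submodularity. It therefore suffices to treat sufficient reasons.

Write $v=v^g_{\rm suff}$ and work in $L^2(\mathcal D;\mathbb R^c)$. Let $F(x)=e_{f(x)}$ be the one-hot label. Let $P_S=\mathbb E[\,\cdot\mid x_S]$, the orthogonal projection onto the functions of $x_S$. Coordinate $j$ of $(P_SF)(x)$ is $\Pr(f(z)=j\mid z_S=x_S)$, and the dot product with $F(x)$ selects $j=f(x)$. Hence

$$
v(S)=\langle F,P_SF\rangle. \tag{2}
$$

Every orthogonal projection $Q$ satisfies $\langle F,QF\rangle=\|QF\|^2\ge0$.

**Monotonicity.** If $A\subseteq U$, the range of $P_A$ lies in that of $P_U$. So $P_U-P_A$ is an orthogonal projection, and (2) gives $v(U)-v(A)\ge0$.

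**Supermodularity.** Under independence, $P_A$ integrates out the coordinates outside $A$. So $P_AP_B=P_{A\cap B}$ by Fubini's theorem, and in particular these operators commute. For $U=A\cup B$, the operator

$$
(P_U-P_A)(P_U-P_B)=P_{A\cup B}-P_A-P_B+P_{A\cap B}
$$

is a product of commuting orthogonal projections, and hence is one itself. By (2),

$$
v(A\cup B)-v(A)-v(B)+v(A\cap B)\ge0 .
$$

Taking $A=S\cup\{i\}$ and $B=S'$ gives the inequality of Definition 2.

**The local case.** Take $f(z)=z_1\vee z_2\vee z_3$ on uniform bits, with $x=(1,1,0)$. The local sufficient value is $7/8$ at $\emptyset$, $3/4$ at $\{3\}$, and $1$ at every other set, so it is not monotone. Adding feature 1 gains $1/8$ at $\emptyset$, but $0$ at $\{2\}$ and $1/4$ at $\{3\}$. So it is neither supermodular nor submodular. ∎

## B Proof of Proposition 1

Let $f$ indicate an event $E$ determined by $x_i$, and let $B=[n]\setminus\{i\}$. Since $v(\{i\})=v([n])=1$, supermodularity gives

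$$
0\ge v(B)-v(\emptyset)=\|(P_B-P_\emptyset)F\|^2 .
$$

Thus $\Pr(E\mid x_B)=\Pr(E)$ almost surely. As $E$ and $i$ are arbitrary, each feature is independent of the tuple of all the others. Hence $\mathcal D$ is a product. ∎

## C Proof of Theorem 2

**Part 1.** Let $v$ be either global value function. If $v([n])<\delta$, monotonicity shows that there is no reason. Otherwise start from $[n]$, visit each feature once, and delete it if the value stays at least $\delta$. Let $S$ be the result. Each $i\in S$ was kept because $v(S'\setminus\{i\})<\delta$ for some $S'\supseteq S$. By monotonicity, no subset of $S\setminus\{i\}$ is a reason. So $S$ is subset-minimal.

By (1), it remains to evaluate $v^g_{\rm suff}$. For an empirical distribution, group the rows by their restriction to $S$. If group $G$ has $n_{G,j}$ rows of class $j$, then

$$
v^g_{\rm suff}(S)=\frac1{|\mathbf D|}\sum_{G,j}\frac{n_{G,j}^2}{|G|}.
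$$

For a decision tree, each leaf is a box $L=\prod_iL_i$. Under independence,

$$
v^g_{\rm suff}(S)=\sum_{L,L'\text{ with equal labels}}\ \prod_{i\in S}\Pr(L_i\cap L'_i)\prod_{i\notin S}\Pr(L_i)\Pr(L'_i).
$$

Both sums have polynomially many terms.

**Part 2.** As in Arenas et al. (2022) and Kozachinskiy (2023), we let the tree test a random clause. Let $\varphi=C_1\wedge\dots\wedge C_m$ be a 3-CNF in $u\in\{0,1\}^r$. We may assume that the all-ones assignment does not satisfy it. Put $C_{m+1}=u_1\wedge\dots\wedge u_r$, and add features $y\in\{0,1\}^m$. Define $f(y,u)=C_j(u)$, where $j$ is the first index with $y_j=0$, or $j=m+1$ if there is none. This is a decision tree of size $O(m+r)$.

Let $x$ be all ones, so $f(x)=1$. Put $\eta=2^{-m}$ and $\delta=1-\frac32\eta$. Let $y$ be uniform, and let $\Pr(u_i=1)=\eta/(4r)$.

Consider a set $S$ whose $u$-features form a proper subset $A\subsetneq[r]$. Once $S$ is fixed, $u=\mathbf 1_A$ except with probability at most $\eta/4$. So $1-v^\ell_{\rm suff}(S)$ is within $\eta/4$ of the probability $e$ that $f(y,\mathbf 1_A)=0$, taken over the free $y$-features. The all-ones $y$ always contributes to $e$. There are three cases:

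- If $S$ contains a $y$-feature, the all-ones $y$ alone gives $e\ge2\eta$.
- If $S=A$ and $\mathbf 1_A$ violates some $C_j$ with $j\le m$, then $e\ge\eta+2^{-j}\ge2\eta$.
- If $S=A$ and $\mathbf 1_A$ satisfies $\varphi$, then $e=\eta$.

Thus $S$ is a reason exactly in the third case. If $\varphi$ is unsatisfiable, every reason therefore contains all the $u$-features. If $\varphi$ is satisfiable, a proper subset of the $u$-features is a reason, so no subset-minimal reason contains them all. Any subset-minimal reason thus decides satisfiability.

**Part 3.** We reduce from deciding whether a graph on $[n]$ has a clique of size $k\ge4$. Let $x=\mathbf 0$. The dataset has one row $\mathbf 1_R$ for each $R$ that is empty, a single vertex, or an edge. It has $n^2$ copies of $\mathbf 1_R$ for each non-adjacent pair $R$. Conditioning on $z_{\bar T}=x_{\bar T}$ keeps exactly the rows with $R\subseteq T$.

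For $b\in\{0,1\}$, let $f_b$ equal $b$ at $\mathbf 0$, $1$ at the edge rows, and $0$ elsewhere. Let $\rho_b(T)$ be the fraction of kept rows with label 1. Then $v^\ell_{\rm suff}(\bar T)=\rho_1(T)$ for $f_1$, and $v^\ell_{\rm con}(T)=\rho_0(T)$ for $f_0$.

If $T$ is not a clique, the $n^2$ copies force $\rho_b(T)\le\frac12$. If $T$ is a clique of size $t$, then

$$
\rho_b(T)=q_b(t):=\frac{b+\binom t2}{1+t+\binom t2}.
$$

Here $q_b(1)\le q_b(2)<q_b(3)<\cdots$ and $q_b(4)>\frac12$. Set $\delta=q_b(k)$. A nonempty $T$ then has $\rho_b(T)\ge\delta$ exactly when it is a clique of size at least $k$. Also, $\rho_1(\emptyset)=1$ and $\rho_0(\emptyset)=0$.

Consequently, a subset-minimal sufficient reason for $f_1$ differs from $[n]$ exactly when a $k$-clique exists. Likewise, $f_0$ has a contrastive reason exactly when a $k$-clique exists, and a proposed reason can be checked in polynomial time.

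Finally, $f_b$ is the indicator of a list of $O(n^2)$ Boolean points. The trie of this list is a decision tree, and hence a one-tree ensemble. A network is obtained by thresholding $\sum_p\mathrm{ReLU}(1-d(z,p))$ at $\frac12$. Here $p$ ranges over the list, and the Hamming distance $d(z,p)$ is affine in Boolean $z$. ∎

## D Proof of Theorem 3

**Part 1.** Features that are constant on $\mathbf D$ affect neither global value function. Suppose $r$ features remain. By independence, the support of $\mathcal D$ is the product of the marginal supports, so

$$
2^r\le|\mathbf D|.
$$

If the optimum is empty, the greedy algorithm returns it. Otherwise the optimum has at least one feature, and the algorithm returns at most $r\le\log_2|\mathbf D|$. For an exact optimum, evaluate all $2^r\le|\mathbf D|$ subsets by the formula in Appendix C.

**Part 2.** We use the gadget of BHK, padded as in Wäldchen et al. (2021) and Kozachinskiy (2023). Take $\mathbf D=\{\mathbf 0\}$, $x=\mathbf 1_{[n]}$ and $\delta=1$. Let $\varphi=C_1\wedge\dots\wedge C_m$ be a 3-CNF on the first $r\le n$ features, with $\varphi(x)=0$.

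For $f=\varphi$, we have $v^\ell_{\rm con}(S)=\varphi(\mathbf 1_{\bar S})$. So the contrastive reasons correspond to the satisfying assignments, and finding one of any size is NP-hard.

For $f=\varphi\vee(z_1\wedge\dots\wedge z_n)$, we have $v^\ell_{\rm suff}(S)=f(\mathbf 1_S)$. If $\varphi$ is satisfiable, there is a reason of size at most $r$. Otherwise the only reason is $[n]$. With $n=(r+1)^{\lceil1/\varepsilon\rceil}$ we have $rn^{1-\varepsilon}<n$, so an $n^{1-\varepsilon}$-approximation distinguishes the two cases.

Both classifiers test whether $\sum_jC_j+mh\ge m$, with $h=0$ or $h=\bigwedge_i z_i$. This is the majority vote of $2m+1$ trees: the clauses, $m$ copies of $h$, and the constant 1. It is also a ReLU network, since

$$
C_j=1-\mathrm{ReLU}\Big(1-\sum_{\text{literals }\lambda\text{ of }C_j}\lambda\Big),
\qquad
\bigwedge_i z_i=\mathrm{ReLU}\Big(\sum_i z_i-n+1\Big).
$$

This completes the proof. ∎

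## E The Greedy Ratio Must Depend on the Dataset

In both examples the dataset is the whole input space, and $f$ is represented by a decision tree.

**Sufficient reasons.** Let $f=(a\oplus b)\vee(y_1\wedge\dots\wedge y_r)$ with $r\ge2$, and let $\delta=\frac34$. A set containing $s$ of the $y_i$ and at most one of $a,b$ has global value $\frac12+2^{s-2r-1}\le\frac58$. The greedy algorithm therefore takes every $y_i$, and then both $a$ and $b$. However,

$$
v(\{a,b\})=1-2^{-r}(1-2^{-r})>\tfrac34 .
$$

The ratio is thus $(r+2)/2=\frac12\log_2|\mathbf D|$, so the bound of Theorem 3(1) is tight up to a factor of 2. Meanwhile $\Lambda\le\ln2$, and $1/(1-k^f)\le1$ by supermodularity. A sufficiently small rational bias on $a$ and $b$ makes all singleton gains positive and preserves the greedy choices, so the failure does not depend on zero gains.

**Contrastive reasons.** Take a hitting-set instance with nonempty sets $T_1,\dots,T_K\subseteq[r]$, where $K\ge2$, and append $K$ copies of $[r]$. For $a\in[2K]$ and $y\in\{0,1\}^r$, let the class be the pair $f(a,y)=\big(a,\bigoplus_{i\in T_a}y_i\big)$. If $A\subseteq[r]$ meets $h(A)$ of the $2K$ sets, then

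$$
v^g_{\rm con}(A)=\frac{h(A)}{4K},
\qquad
v^g_{\rm con}(A\cup\{a\})=1-\frac1{2K}+\frac{h(A)}{8K^2}.
$$

Every singleton has value at least $\frac14$, so $\Lambda\le\ln4$. Let $\delta$ be the value of the full feature set. The reasons are then exactly the hitting sets together with $a$. The greedy algorithm takes $a$ first, and afterwards follows the greedy rule for hitting set. The worst-case ratio of that rule is $\Omega(\log K)$ (Johnson, 1974, in the dual language of set cover). Hence the ratio is unbounded while $\Lambda$ stays bounded. ∎
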